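# Distributed Estimation When Failures Depend on the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Huo showed that a distributed one-step estimator remains $\sqrt N$-consistent when machines fail independently of their data. We study what happens without that independence. There are $N=nk$ i.i.d. records on $k$ machines, and each record has at most $s$ copies. In each of $T$ rounds, a machine first selects records to open and then sends a message of any length. Up to $rk$ machines may crash, in a way that depends arbitrarily on the records opened so far. For fixed $r\in(0,1)$, $s$ and dimension, and for regular concave M-estimation with sub-exponential gradients, we show that the minimax error is $(nK)^{-1/2}$ up to a factor $O(\log(eK))$, where
$$K=\min\{k,\ n,\ T^s,\ Tk^{(s-1)/(s+1)}\}.$$
Up to logarithms, the centralized rate is therefore attainable exactly when $k\lesssim\sqrt N$ and $T\gtrsim k^{2/(s+1)}$. The upper bound is attained by a one-step estimator whose gradient is collected in stages. Slightly inside these thresholds it is asymptotically normal. The lower bound covers every placement of the copies and every protocol of the above form. It rests on an extension of Marton's transportation inequality to hypergraphs.

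## 1 Introduction

Large data sets are stored on many machines, and during a long computation some of the machines stop answering. The cause may lie in the data. A local optimizer can time out on an ill-conditioned sample, an extreme value can cause an overflow, and a participant can withdraw after seeing an unwelcome local result. Dean and Ghemawat (2004) already describe records that crash the workers processing them. In such cases the surviving machines form a selected sample.

Many estimators maximize the average of a criterion function over the data. Huang and Huo (2015) approximate such an M-estimator in two rounds, by averaging the local maximizers and taking one Newton step. They also let each machine fail with probability $r$, independently of the data. For $k=O(\sqrt N)$ machines, the only asymptotic effect is that the sample size $N$ becomes $(1-r)N$. We ask whether a conclusion of this kind can survive when failures depend on the data, and at what cost.

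We restrict the failures in only two ways. Their number is bounded, and they cannot depend on a record that nobody has opened yet. The statistician has two defenses: to open the data gradually, and to keep several copies of each record. This paper determines how much the two achieve together.

We first review the statistical literature. Zhang, Duchi and Wainwright (2013) analyze simple averaging. Shamir, Srebro and Zhang (2014) and Jordan, Lee and Yang (2019) improve on it with further rounds. All three assume reliable machines. Arjevani and Shamir (2015), Woodworth et al. (2021) and Salehkaleybar, Sharifnassab and Golestani (2021) prove lower bounds that come from limits on the messages or on local computation. Our lower bound limits neither. Yin et al. (2018) allow a fraction $r$ of the machines to lie, and show that an error of order $r/\sqrt n$ is then unavoidable, where $n=N/k$. Our machines can only fall silent, and this makes faster rates possible. Ma et al. (2024) develop minimax theory for observations that are not missing at random, and Vazquez et al. (2026) treat incomplete records within federated sites. In those settings the statistician does not control when the data become exposed to selection.

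The closest ideas come from distributed computing. Cleve (1986) and Cleve and Impagliazzo (1993) study how a party can bias a joint coin toss by aborting, and how the bias depends on the number of rounds. Aspnes (1998) and Bar-Joseph and Ben-Or (1998) study an adversary that hides local coins after seeing them. Our case of one copy per record is a statistical counterpart of these results, and the idea of gradual release comes from that literature. Replication is the basis of gradient coding. Tandon et al. (2017) recover the full gradient exactly, which requires more copies than failures. Raviv et al. (2018) and Glasgow and Wootters (2021) use expanding placements to recover it approximately. We also use such a placement. We know of no earlier minimax theory that combines rounds, copies and data-dependent failures.

Our main result concerns a fixed failure rate and $s$ copies per record, in the model of Section 2.2 and under the conditions of Section 3.1. Up to logarithmic factors, $k$ machines and $T$ rounds are worth as much as
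$$K=\min\{k,\ n,\ T^s,\ Tk^{(s-1)/(s+1)}\}\tag{1.1}$$
reliable machines. This has three consequences.

1. A method that opens all records in its first round has, in the worst case, the error rate of a single machine. This applies to the averaging and one-step estimators, and further iterations do not help.
2. The centralized rate takes about $k^{2/(s+1)}$ rounds. This is $k$ rounds with one copy, $k^{2/3}$ with two and $\sqrt k$ with three.
3. The condition $k=O(\sqrt N)$ of Huang and Huo becomes necessary, whatever the number of rounds. With one copy, their normal limit can be recovered under all admissible failures if $k\log^2(ek)=o(n)$ and $T\gg k\log(ek)$.

Section 2 describes the model and the estimator. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. Proofs are in the appendix.

## 2 Problem Formulation

### 2.1 Notations

The records $X_1,\dots,X_N$, with $N=nk$, are i.i.d. from a distribution $P$ on a standard Borel space. The criterion is $m(x;\theta)$, $\theta\in\Theta\subset\mathbb R^d$, with gradient $\dot m$ and Hessian $\ddot m$. Let
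$$M_0(\theta)=\mathbb E\,m(X;\theta),\qquad \theta_0=\theta(P)=\arg\max_{\theta\in\Theta} M_0(\theta),$$
$$\Sigma=\ddot M_0(\theta_0)^{-1}\,\mathbb E[\dot m(X;\theta_0)\dot m(X;\theta_0)^\top]\,\ddot M_0(\theta_0)^{-1}.$$
We write $\|\cdot\|$ for the Euclidean and operator norms, and $[k]=\{1,\dots,k\}$. The Kullback–Leibler divergence, the chi-square divergence and the total variation distance are denoted by $\mathrm{KL}$, $\chi^2$ and $\mathrm{TV}$.

### 2.2 Protocols and Failures

A *placement* stores record $j$ on a set $e_j\subset[k]$ of *holders*, with $1\le|e_j|\le s$. It is chosen independently of the data. The central machine holds no records. All parties may use a random seed that is independent of the data.

A *protocol* runs for a fixed number of rounds, each with three parts.

1. The central machine broadcasts anything it knows.
2. Each live machine selects some of its records, using the broadcasts and the records it opened in earlier rounds. It opens the selected records. It then prepares a message, which is any measurable function of the broadcasts and of all records it has opened.
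3. Some live machines fail. Their messages are lost and they remain silent afterwards. The central machine receives the other messages and sees who is silent.

After the last round, the central machine outputs an estimate.

A failure mechanism is *admissible with rate $r$* if it satisfies two conditions.

- At most $rk$ machines fail in total.
- The failures in round $t$ are a measurable function of the seed, of the mechanism's own independent randomness, and of the records opened by any machine in rounds $1,\dots,t$.

The mechanism may be tailored to $P$, to the placement and to the protocol. In particular, it can inspect a message before destroying it. Given the history, the unopened records remain i.i.d. from $P$.

### 2.3 Staged One-step Estimator

Choose a pilot size $n_0\le n/2$ and a number of stages $J$, and let $b=\lfloor (n-n_0)/J\rfloor$. Each machine receives $n_0$ pilot records. From the other records we form $J$ blocks of size $bk$, and any leftover records are not used.

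Within a block, record $j$ has a list of holders $v_1(j),\dots,v_s(j)$, taken from the array in Lemma A.1. Each machine appears $b$ times in each position, so it needs to store at most $sn$ records. For $s=1$ this is the usual even split. Put
$$a=\big\lceil bk\{(1-r)^s-b^{-1/2}\}\big\rceil,\qquad f^*=\max\{k^{s/(s+1)},\ 2rk/J\}.$$

1. In the first round, machine $i$ forms the average criterion $M_i$ over its pilot records. It sends a maximizer $\theta_i$ and the Hessian $\ddot M_i(\theta_i)$, or the zero matrix if that Hessian does not exist. Let $\theta^{(0)}$ be the coordinatewise median of the received maximizers, projected onto $\Theta$. Let $\hat H$ be the entrywise median of the received matrices.
2. Stage $t=1,\dots,J$ uses block $t$. Among its records whose holders are all alive, the first $a$ are *scheduled*. Lemma A.1 guarantees that there are enough.
3. The stage takes $s$ rounds. In its $q$-th round, each live machine $i$ opens the scheduled records $j$ that have $v_q(j)=i$ and are not yet delivered. It sends the sum of their gradients $\dot m(X_j;\theta^{(0)})$. These records are *delivered* if the message arrives.
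4. A stage is *discarded* if more than $f^*$ machines fail during it.
5. Let $\hat g$ be the average gradient over the delivered records of the remaining stages. The estimator is
$$\theta^{(1)}=\theta^{(0)}-\hat H^{-1}\hat g,$$
with $\theta^{(1)}=\theta^{(0)}$ if this expression is undefined.

The protocol takes $1+sJ$ rounds. After the first round, every message is a single vector in $\mathbb R^d$.

## 3 Main Results

Section 3.1 lists the assumptions. Section 3.2 gives the guarantees for $\theta^{(1)}$, Section 3.3 gives the lower bound, and Section 3.4 combines them.

### 3.1 Assumptions

The conditions are close to those of Zhang, Duchi and Wainwright (2013) and Huang and Huo (2015). The main difference is an exponential moment for the gradient. We use it because the mechanism can remove the most extreme records.

**Assumption 3.1 (parameter space).** $\Theta$ is compact and convex, and contains $B_\delta=\{\theta:\|\theta-\theta_0\|\le\delta\}$.

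**Assumption 3.2 (concavity).** Each $m(x;\cdot)$ is continuous and concave, $M_0$ is finite, and $\ddot M_0(\theta_0)\preceq-\lambda I$.

**Assumption 3.3 (smoothness).** On $B_\delta$, $m(x;\cdot)$ has an $L(x)$-Lipschitz Hessian. Moreover,
$$\mathbb E L(X)\le L,\qquad \mathbb E\|\ddot m(X;\theta_0)\|^2\le H^2,\qquad \sup_{\theta\in B_\delta}\mathbb E\,e^{\|\dot m(X;\theta)\|/G}\le2 .$$

Let $\mathcal P$ be any class of distributions that satisfy these assumptions with common positive constants $\delta,\lambda,L,H,G$. The dimension $d$ is fixed.

### 3.2 Error Bound and Asymptotic Normality

Define
$$\Lambda(r,T)=\frac{r\,k^{1/(s+1)}}{\sqrt{NT}}+\frac{r^{(s+1)/2}}{\sqrt{nT^s}},\qquad
\Delta(r,T)=\frac1{\sqrt N}+\Lambda(r,T)+\frac rn .$$

**Theorem 3.4.** Fix $s\ge1$ and $r_0\in(0,1)$. There is a constant $T_0=T_0(s,r_0)$ with the following property. For $T\ge T_0$ and $0<r\le r_0$, the staged estimator can be tuned to use at most $T$ rounds and to satisfy, as $n\to\infty$,
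$$\|\theta^{(1)}-\theta_0\|=O_P\Big(\frac1{\sqrt N}+\sqrt\ell\,\Lambda(r,T)+\frac{1+r\ell}{n}\Big),\qquad \ell=\log\frac{e\min(T,n)}r .$$
The bound is uniform over $k$, $T$, $r$, $P\in\mathcal P$ and all admissible mechanisms with rate $r$.

With enough rounds, the selection effect also disappears from the limit law.

**Theorem 3.5.** Fix $s\ge1$, $r\in(0,1)$ and $P\in\mathcal P$. Suppose that
$$\frac{k\log^2(ek)}{n}\to0\qquad\text{and}\qquad \frac{T}{k^{2/(s+1)}\log(ek)}\to\infty .$$
Then the staged estimator can be tuned to use at most $T$ rounds so that, for every sequence of admissible mechanisms with rate $r$,
$$\sqrt{(1-r)^sN}\,(\theta^{(1)}-\theta_0)\xrightarrow{d}\mathbf N(0,\Sigma).$$

Both theorems are proved in Appendix B. For $s=1$, the limit is the one that Huang and Huo obtain for failures independent of the data.

*Remark.* The following heuristic explains the exponent. If $f$ machines fail in a stage, a fraction of about $(f/k)^s$ of its records is lost. The mechanism chooses among $\binom kf$ sets of machines. Ignoring logarithms, it can move the sum of the stage by $(f^{s+1}/k^s)^{1/2}$ standard deviations. One standard deviation therefore costs $k^{s/(s+1)}$ failures, and the mechanism can afford about $k^{1/(s+1)}$ of them. The noise of all stages together is about $\sqrt T$ in the same units. The two balance at $T=k^{2/(s+1)}$.

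### 3.3 Lower Bound

The next result is nonasymptotic and does not use Assumptions 3.1–3.3.

**Theorem 3.6.** Let $n,k,s,T\ge1$ and $r\in(0,1)$. Consider any placement and any protocol as in Section 2.2. Suppose that in every execution there are at most $T$ rounds in which some record is opened for the first time. Let $P_0,P_1$ satisfy
$$\chi^2(P_1\|P_0)^{1/2}\le\frac1{12}\,\Delta\Big(\frac r{600s},\,T\Big).$$
Then there are $i\in\{0,1\}$ and an admissible mechanism with rate $r$ such that, under $P_i$, the output $\tilde\theta$ satisfies
$$\Pr\Big(\|\tilde\theta-\theta(P_i)\|\ge\tfrac12\|\theta(P_1)-\theta(P_0)\|\Big)\ge\frac13 .$$

The proof is in Appendix D.

*Remark.* A protocol that opens all records at once has $T=1$ in this theorem, however long it runs. The bound with $T=1$ also applies to every protocol if the mechanism may see all records in advance. So a restriction such as the one in Section 2.2 is needed in order to beat the rate $n^{-1/2}$ at fixed $r$ and $s$.

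The proof couples two data sets so that the records on which they differ have few holders in total. If these holders fail, the difference is never seen. For two vectors of records, define the metric
$$\rho(x,y)=\Big|\bigcup_{j:\,x_j\ne y_j}e_j\Big| .$$

**Theorem 3.7.** Let $e_1,\dots,e_M$ be nonempty subsets of $[k]$ of size at most $s$, with repetitions allowed. Let $\mathsf P=\mathsf P_1\otimes\dots\otimes\mathsf P_M$ be a product of probability measures on standard Borel spaces. Let $\mathsf Q$ be any probability measure on the same product space. Then there is a coupling of $X\sim\mathsf P$ and $Y\sim\mathsf Q$ with
$$\mathbb E\,\rho(X,Y)\le67s\;k^{s/(s+1)}\,\mathrm{KL}(\mathsf Q\|\mathsf P)^{1/(s+1)} .$$

The proof is in Appendix C. For $s=1$ this is the inequality of Marton (1986), up to the constant. For $s\ge2$, a direct application of her inequality gives a bound of order $s\sqrt{M\cdot\mathrm{KL}}$. On a complete hypergraph with $\mathrm{KL}$ of order one, that is no better than the trivial bound $k$. The bound in Theorem 3.7 does not depend on $M$.

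### 3.4 The Minimax Rate

Let $R^*$ be the infimum of all $\varepsilon$ for which some placement and some $T$-round protocol achieve
$$\Pr(\|\tilde\theta-\theta(P)\|\ge\varepsilon)\le1/4$$
for all $P\in\mathcal P$ and all admissible mechanisms with rate $r$.

We call $\mathcal P$ *regular* if, for some $h_0,C_0>0$, it contains distributions $P_h$, $0\le h\le h_0$, with
$$\chi^2(P_h\|P_0)\le C_0h^2,\qquad\|\theta(P_h)-\theta(P_0)\|\ge h.$$

**Corollary 3.8.** Fix $s\ge1$, $r\in(0,1)$ and a regular class $\mathcal P$. There are constants $c,C,n_1>0$ such that, for all $n\ge n_1$ and all $k,T\ge1$,
$$\frac{c}{\sqrt{nK}}\le R^*\le\frac{C\log(eK)}{\sqrt{nK}},$$
with $K$ as in (1.1). In particular, $R^*=O(N^{-1/2})$ requires both $k=O(\sqrt N)$ and $T=\Omega(k^{2/(s+1)})$.

The proof is in Appendix E.

## 4 Examples

The results apply to the three models simulated by Huang and Huo. In each case, $m$ is the log-likelihood, and the true parameter ranges over a small closed ball in the interior of $\Theta$. We report no simulations.

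### 4.1 Logistic Regression

Suppose the covariates are bounded and have a nonsingular second moment matrix. The first three derivatives of $m$ are then bounded, and the population Hessian is uniformly negative definite. So Assumptions 3.1–3.3 hold.

Let $p_h(x)$ be the success probability after a shift of length $h$ in the parameter. Then $\chi^2(P_h\|P_0)=\mathbb E[(p_h-p_0)^2/\{p_0(1-p_0)\}]=O(h^2)$, so the class is regular.

### 4.2 Beta and Gaussian Distributions

Use natural parameters, with $\Theta$ inside the open natural parameter space and log-partition function $\psi$. The Hessian $-\ddot\psi$ is nonrandom, smooth and negative definite. The sufficient statistics $(\log x,\log(1-x))$ and $(x,x^2)$ are sub-exponential. For a shift of length $h$ along a unit vector $v$,
$$\chi^2(P_h\|P_0)=\exp\{\psi(\theta_0+2hv)-2\psi(\theta_0+hv)+\psi(\theta_0)\}-1=O(h^2).$$

In all three models, when $k\le n$, the effective number of machines is as follows.

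| Copies | $K$ with few rounds | $K$ with more rounds | $K=k$ once |
|---|---|---|---|
| $s=1$ | $T$ | $T$ | $T\ge k$ |
| $s=2$ | $T^2$, for $T\le k^{1/3}$ | $Tk^{1/3}$ | $T\ge k^{2/3}$ |
| $s=3$ | $T^3$, for $T\le k^{1/4}$ | $Tk^{1/2}$ | $T\ge k^{1/2}$ |

## 5 Conclusion

With reliable machines, additional rounds reduce optimization error, and a few of them are enough. With data-dependent failures, rounds also limit how much information one failure can suppress. For a fixed failure rate and a fixed number of copies, this second purpose takes polynomially many rounds in $k$. A single Newton step still suffices, provided its gradient is collected gradually.

Several questions remain. The bounds differ by a logarithmic factor. For $s\ge2$, we do not know whether the factor $(1-r)^s$ in Theorem 3.5 is the best possible near the threshold. The lower bound assumes that a machine selects its records before opening any of them in that round, so it does not cover adaptive selection within a round. Growing dimension and heavy-tailed gradients are also outside our results.

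Theorem 3.7 may have other uses. Let $g$ be a function of independent variables indexed by the edges of a hypergraph on $k$ vertices, with edges of size at most $s$. Suppose that changing the variables inside any $f$ vertices changes $g$ by at most $f$. Following Marton's argument, take $\mathsf Q=\mathsf P(\cdot\mid g\ge\mathbb Eg+u)$. This gives
$$\Pr(g\ge\mathbb Eg+u)\le\exp\{-(u/(67s))^{s+1}/k^s\}.$$
For graphs the resulting scale is $k^{2/3}$. The same scale separates the scan test from the total degree test in dense subgraph detection (Arias-Castro and Verzelen, 2014). That phenomenon suggested the hidden set used in Appendix C.

## Appendix Overview

Appendix A constructs the placement and bounds the error of the first round. Appendix B proves Theorems 3.4 and 3.5. Appendix C proves the transportation inequality, and Appendix D derives the lower bound from it. Appendix E proves Corollary 3.8.

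In Appendices A and B, the constants $c,C$ depend only on $d,s,r_0$ and the constants of Section 3.1. The symbol $O_P$ has the uniformity stated in Theorem 3.4.

## A Bounds on the Placement and the Initial Estimator

**Lemma A.1.** For all $b,k,s\ge1$, there is a $bk\times s$ array with entries in $[k]$ that has two properties. Each column contains every machine exactly $b$ times. For every nonempty $F\subset[k]$, with $h=|F|/k$, the number $Z(F)$ of rows whose entries all lie in $F$ satisfies
$$bk(h^s-b^{-1/2})\le Z(F)\le2bkh^s+3kh\log(e/h).$$

*Proof.* Fill the columns independently with uniformly random arrangements. Let $Z_q$ count the rows whose first $q$ entries lie in $F$, so that $Z_0=bk$. Given the earlier columns, $Z_q$ is hypergeometric with $Z_{q-1}$ draws and success fraction $h$.

By Theorem 4 of Hoeffding (1963), a convex function of a sample sum has no larger mean without replacement than with replacement. So, for $z>0$, the conditional mean of $z^{Z_q}$ is at most $\{1+h(z-1)\}^{Z_{q-1}}$. Iterating gives
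$$\mathbb Ez^{Z(F)}\le\{1+h^s(z-1)\}^{bk}.$$
Thus the exponential moment bounds for the binomial distribution apply to $Z(F)$.

The first inequality fails with probability at most $e^{-2k}$. Taking $z=e$, the second fails with probability at most $(ek/f)^{-3f}$, where $f=|F|$. Since $\binom kf\le(ek/f)^f$, the total failure probability is at most
$$2^ke^{-2k}+\sum_{f\ge1}e^{-2f}<\tfrac12 .\qquad\blacksquare$$

**Lemma A.2.** If $r\le r_0$ and $n_0\to\infty$, then
$$\|\theta^{(0)}-\theta_0\|+\|\hat H-\ddot M_0(\theta_0)\|=O_P(n_0^{-1/2}).$$

*Proof.* Assumption 3.3 permits differentiation under the expectation, so $\mathbb E\dot m(X;\theta_0)=0$. Fix $\beta\ge1$. Call machine $i$ *good* if
$$\|\dot M_i(\theta_0)\|\le\beta n_0^{-1/2},\qquad\|\ddot M_i(\theta_0)-\ddot M_0(\theta_0)\|\le\beta n_0^{-1/2},$$
and the average of $L(x)$ over its pilot records is at most $\beta$. By Markov's inequality, each machine is good with probability at least $1-C/\beta$.

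For large $n_0$, a good machine has $\ddot M_i\preceq-\lambda I/2$ within distance $\min\{\delta,\lambda/(4\beta)\}$ of $\theta_0$. Within that ball, the derivative of $M_i$ along a ray from $\theta_0$, at distance $u$, is at most $\beta n_0^{-1/2}-\lambda u/2$. Concavity and the Lipschitz condition then give
$$\|\theta_i-\theta_0\|\le\frac{2\beta}{\lambda\sqrt{n_0}},\qquad\|\ddot M_i(\theta_i)-\ddot M_0(\theta_0)\|\le\frac{\beta+2\beta^2/\lambda}{\sqrt{n_0}} .$$

By Markov's inequality again, with probability at least $1-C/\beta$, fewer than $(1-r_0)k/2$ machines are not good. On this event, good machines form a strict majority of every possible set of survivors. Each coordinate of the two medians then obeys the corresponding bound above. Projection onto $\Theta$ does not increase the error. $\blacksquare$

## B Proof of Theorems 3.4 and 3.5

Put $b_0=\lceil4(1-r_0)^{-2s}\rceil$ and $J_0=\lceil8(1-r_0)^{-s}\rceil$. Throughout, we assume
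$$n_0\le n/2,\qquad n_0\to\infty,\qquad b\ge b_0,\qquad J\ge J_0 .$$
Then $a\ge bk(1-r_0)^s/2$ and $n/4\le Jb\le n$. Let $\ell_J=\log(eJ/r)$.

Let $f_t=kh_t$ be the number of failures in stage $t$, so that $\sum_th_t\le r$. The number $B$ of discarded stages satisfies
$$B\le\min\{rk,\ rk^{1/(s+1)},\ J/2\}.\tag{B.1}$$

Let $N'$ be the number of records averaged in $\hat g$. A scheduled record can be lost only if its first holder fails during that stage. So at most $bk$ scheduled records are lost in total, and
$$(J-B)a-bk\le N'\le Ja .\tag{B.2}$$
In particular, $N'\ge Ja/4\ge cN$.

Define $\xi_j=\dot m(X_j;\theta^{(0)})-\dot M_0(\theta^{(0)})$. Let $U_t$ be the sum of $\xi_j$ over the scheduled records of stage $t$. Let $W_t$ be the sum over those that are lost.

**Lemma B.1.** We have
$$\frac1N\Big(\sum_{t\text{ discarded}}\|U_t\|+\sum_{t\text{ kept}}\|W_t\|\Big)=O_P\Big(\sqrt{\ell_J}\,\Lambda(r,J)+\frac{r\ell_J}n\Big).$$

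*Proof.* Condition on the first round. By Lemma A.2 we may assume $\theta^{(0)}\in B_\delta$. The schedule of stage $t$ is determined before any record of block $t$ is opened. Given the history before that stage, its $a$ vectors $\xi_j$ are therefore i.i.d., centered and sub-exponential. Their law depends only on $\theta^{(0)}$.

Apply Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) to each coordinate. For any fixed set $S$ of at most $z$ scheduled records, and any $y>0$,
$$\Pr\Big(\Big\|\sum_{j\in S}\xi_j\Big\|>C(\sqrt{zy}+y)\Big)\le2de^{-y}.\tag{B.3}$$

*Discarded stages.* Take $y=\beta\ell_J$ with $\beta$ large, and use a union bound over the stages. This gives $\max_t\|U_t\|=O_P(\sqrt{bk\ell_J}+\ell_J)$. By (B.1) and $bk\le N/J$,
$$\frac1N\sum_{t\text{ discarded}}\|U_t\|=O_P\Big(\sqrt{\ell_J}\,\frac{rk^{1/(s+1)}}{\sqrt{NJ}}+\frac{r\ell_J}n\Big).$$

*Kept stages.* Let $F_q$ be the set of machines that fail in the first $q$ rounds of a stage. A scheduled record $j$ is lost exactly when $v_q(j)\in F_q$ for all $q$. A fixed chain $F_1\subset\dots\subset F_s$ thus determines a set of at most $Z(F_s)$ records. There are at most $(sek/f)^f$ chains with $|F_s|=f$.

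Apply (B.3) to every chain with $f\ge1$ in every stage, taking $y=\beta f\log(ekJ/f)$. The total failure probability is at most
$$2dJ\sum_{f=1}^k(sek/f)^f(ekJ/f)^{-\beta f}\le2d\sum_{f\ge1}(se^{1-\beta})^f,$$
which tends to zero as $\beta\to\infty$. Outside this event, Lemma A.1 gives, for all $t$ and whichever machines fail,
$$\|W_t\|\le C\beta\Big\{k\sqrt b\;h_t^{(s+1)/2}\sqrt{\log(eJ/h_t)}+kh_t\log(eJ/h_t)\Big\}.$$
Both sides are zero when $h_t=0$.

The function $h\log(eJ/h)$ is concave and increasing on $[0,1]$. By Jensen's inequality and then the Cauchy–Schwarz inequality,
$$\sum_th_t\log(eJ/h_t)\le r\log(eJ^2/r)\le2r\ell_J,\qquad\sum_th_t\sqrt{\log(eJ/h_t)}\le r\sqrt{2\ell_J}.$$
Every kept stage has $h_t\le\max\{k^{-1/(s+1)},2r/J\}$. Hence
$$\frac1N\sum_{t\text{ kept}}\|W_t\|\le C\beta\Big[\frac{r\sqrt{\ell_J}}{\sqrt{nJ}}\max\Big\{k^{-1/(s+1)},\frac{2r}J\Big\}^{(s-1)/2}+\frac{r\ell_J}n\Big].$$
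The two entries of the maximum produce the two terms of $\Lambda(r,J)$. $\blacksquare$

By the definition of $\hat g$,
$$\hat g-\dot M_0(\theta^{(0)})=\frac1{N'}\Big(\sum_{t=1}^JU_t-\sum_{t\text{ discarded}}U_t-\sum_{t\text{ kept}}W_t\Big).$$
By Lemma A.2 and the Lipschitz continuity of $\ddot M_0$,
$$\theta^{(0)}-\theta_0-\hat H^{-1}\dot M_0(\theta^{(0)})
=\hat H^{-1}\Big[\hat H-\int_0^1\ddot M_0\big(\theta_0+u(\theta^{(0)}-\theta_0)\big)du\Big](\theta^{(0)}-\theta_0)=O_P(1/n_0).$$
Together with Lemma B.1, these identities give
$$\theta^{(1)}-\theta_0=-\frac{\hat H^{-1}}{N'}\sum_{t=1}^JU_t+O_P\Big(\sqrt{\ell_J}\,\Lambda(r,J)+\frac{r\ell_J}n+\frac1{n_0}\Big).\tag{B.4}$$
Given the first round, $\sum_tU_t$ is a sum of exactly $Ja$ i.i.d. centered vectors. This holds for every admissible mechanism, because the number of scheduled records is not random.

*Proof of Theorem 3.4.* Take $T_0=1+sJ_0$, $n_0=\lfloor n/2\rfloor$ and
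$$J=\min\{\lfloor(T-1)/s\rfloor,\ \lfloor n/(2b_0)\rfloor\}.$$
For large $n$ the standing conditions hold. Also $c\min(T,n)\le J\le\min(T,n)$, so $\ell_J\le\ell$. The leading term of (B.4) is $O_P(N^{-1/2})$. Since $\Lambda(r,n)\le2r/n$, we have $\Lambda(r,J)\le C\{\Lambda(r,T)+r/n\}$. Substituting in (B.4) proves the theorem. $\blacksquare$

*Proof of Theorem 3.5.* Take $r_0=r$. The hypotheses allow a choice with
$$\sqrt{nk}\ll n_0\ll n,\qquad k^{2/(s+1)}\log(ek)\ll J\ll n,\qquad1+sJ\le T.$$
Then $\ell_Jk^{2/(s+1)}/J\to0$. Since $J\ge k^{1/(s+1)}$ eventually, the first term of $\Lambda(r,J)$ dominates the second. It follows that $\sqrt{N\ell_J}\,\Lambda(r,J)\to0$.

The condition $k\log^2(ek)=o(n)$ implies $k\log^2n=o(n)$, as one sees by separating $k\le\sqrt n$ from $k>\sqrt n$. Hence $\sqrt N\,\ell_J/n\to0$. The remainder in (B.4) is therefore $o_P(N^{-1/2})$.

By (B.1) and (B.2), $N'/(Ja)\to1$. Since $b\to\infty$ and $n_0=o(n)$, we also have $Ja/N\to(1-r)^s$.

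Given the first round, and on the event $\theta^{(0)}\in B_\delta$, the vectors $\xi_j$ have uniformly bounded third moments. Their covariance is $V(\theta^{(0)})$, where $V(\theta)=\mathrm{Cov}\,\dot m(X;\theta)$. The function $V$ is continuous at $\theta_0$ by uniform integrability. So the conditional characteristic function of $(Ja)^{-1/2}\sum_tU_t$ converges in probability to that of $\mathbf N(0,V(\theta_0))$. Bounded convergence, Lemma A.2 and Slutsky's lemma finish the proof. $\blacksquare$

## C Proof of Theorem 3.7

We generate the coordinates one at a time and keep a hidden random set $F\subset[k]$. Small changes to coordinate $j$ are made only when $e_j\subset F$. They are amplified so that their average over the posterior law of $F$ is correct.

This requires the posterior probability of $e_j\subset F$ to be bounded below. When it becomes too small, we enlarge $F$ at random. The first lemma shows that each enlargement lowers a relative entropy.

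Fix $p\in(0,1)$. Let $\mu$ be the law of a random subset of $[k]$ that contains each element independently with probability $p$.

**Lemma C.1.** Let $e\subset[k]$ be nonempty and let $w=p^{|e|}$. Let $F$ have a law $\nu$ with $\nu(e\subset F)<w/4$. Replace $F$ by $F\cup e$ with probability $\alpha=w/2$, independently of $F$, and call the new law $\nu'$. Then $\nu'(e\subset F)\ge w/2$ and
$$\mathrm{KL}(\nu'\|\mu)\le\mathrm{KL}(\nu\|\mu)-\alpha\log(4/3).$$

*Proof.* Let $\nu^+$ be the law of $F\cup e$, so that $\nu'=(1-\alpha)\nu+\alpha\nu^+$. Then $w/2\le\nu'(e\subset F)\le3w/4$.

Put $g=d\nu'/d\mu$. Since $\mathrm{KL}(\nu\|\nu')\ge0$, we have $\mathrm{KL}(\nu\|\mu)\ge\mathbb E_\nu\log g$. Therefore
$$\mathrm{KL}(\nu\|\mu)-\mathrm{KL}(\nu'\|\mu)\ge\frac\alpha{1-\alpha}\big(\mathbb E_{\nu'}\log g-\mathbb E_{\nu^+}\log g\big).\tag{C.1}$$

Factor $g=g_1g_2$. Here $g_1$ is the density of $F\setminus e$, and $g_2$ is the conditional density of $F\cap e$ given $F\setminus e$, both relative to $\mu$. The set $F\setminus e$ has the same law under $\nu'$ and $\nu^+$, so the terms with $g_1$ cancel in (C.1).

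The quantity $\mathbb E_{\nu'}\log g_2$ is a conditional relative entropy, hence nonnegative. Under $\mu$, the event $e\subset F$ has probability $w$ and is independent of $F\setminus e$. Jensen's inequality gives
$$\mathbb E_{\nu^+}\log g_2=\mathbb E_{\nu'}\log\frac{\nu'(e\subset F\mid F\setminus e)}w\le\log\frac{\nu'(e\subset F)}w\le\log\frac34 .$$
Substituting in (C.1) proves the lemma. $\blacksquare$

*Proof of Theorem 3.7.* Let $D=\mathrm{KL}(\mathsf Q\|\mathsf P)$. The cases $D=0$ and $D\ge k$ are trivial, the latter because $\rho\le k$. So assume $0<D<k$.

Let $1+u_j$ be the conditional density, relative to $\mathsf P_j$, of coordinate $j$ under $\mathsf Q$ given the earlier coordinates. Then $\int u_j\,d\mathsf P_j=0$. The corresponding conditional relative entropy is
$$D_j=\int\{(1+u_j)\log(1+u_j)-u_j\}\,d\mathsf P_j ,$$
and the chain rule gives $\sum_j\mathbb E_{\mathsf Q}D_j=D$. We will use the elementary inequality
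$$(1+u)\log(1+u)-u\ge\tfrac13\min(u^2,|u|),\qquad u\ge-1.\tag{C.2}$$

*Construction.* Draw $F_0\sim\mu$. For $j=1,\dots,M$, perform the following steps with fresh randomness. Throughout, $u_j$ is evaluated at the earlier coordinates $Y_{<j}$.

1. Let $w=p^{|e_j|}$. If $\Pr(e_j\subset F_{j-1}\mid Y_{<j})<w/4$, toss a coin with success probability $w/2$. On success, set $F_j=F_{j-1}\cup e_j$ and call this an *enlargement*. In all other cases, set $F_j=F_{j-1}$. By Lemma C.1,
$$\pi_j:=\Pr(e_j\subset F_j\mid Y_{<j})\ge p^s/4 .$$

2. Define
$$\bar u_j=u_j1_{\{|u_j|\le\pi_j/2\}}-\int u_j1_{\{|u_j|\le\pi_j/2\}}\,d\mathsf P_j .$$
Then $|\bar u_j|\le\pi_j$ and $\int\bar u_j\,d\mathsf P_j=0$, so $1+\bar u_j/\pi_j$ is a probability density. Draw $X_j\sim\mathsf P_j$ independently of everything before. If $e_j\not\subset F_j$, put $Y_j'=X_j$. Otherwise draw $Y_j'$ with density $1+\bar u_j/\pi_j$. Given $Y_{<j}$ alone, $Y_j'$ has density $1+\bar u_j$.

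3. Draw $Y_j$ from $Y_j'$ using a maximal coupling of the densities $1+\bar u_j$ and $1+u_j$. This kernel depends only on $(Y_{<j},Y_j')$.

By construction, $X\sim\mathsf P$ and $Y\sim\mathsf Q$. If $X_j\ne Y_j$, then either $e_j\subset F_M$ or $Y_j\ne Y_j'$. Let $A$ be the number of enlargements. It follows that
$$\mathbb E\rho(X,Y)\le pk+s\,\mathbb EA+s\sum_j\Pr(Y_j\ne Y_j').\tag{C.3}$$

*Cost of step 3.* Since $u_j$ has mean zero, (C.2) gives
$$\Pr(Y_j\ne Y_j'\mid Y_{<j})=\frac12\int|u_j-\bar u_j|\,d\mathsf P_j\le\int|u_j|1_{\{|u_j|>\pi_j/2\}}\,d\mathsf P_j\le\frac{6D_j}{\pi_j}.$$
So the sum in (C.3) is at most $24p^{-s}D$.

*Information revealed about the hidden set.* Given $Y_{<j}$, the variables $F_j\to Y_j'\to Y_j$ form a Markov chain. A mutual information is at most the mean divergence of the conditional laws from any fixed law, and we take $\mathsf P_j$ as that law. Using $\mathrm{KL}\le\chi^2$ and (C.2),
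$$I(F_j;Y_j\mid Y_{<j})\le I(F_j;Y_j'\mid Y_{<j})\le\mathbb E\Big[\pi_j\int\frac{\bar u_j^2}{\pi_j^2}\,d\mathsf P_j\Big]\le\mathbb E\frac{3D_j}{\pi_j}\le12p^{-s}\,\mathbb ED_j .$$

*Number of enlargements.* Define
$$\Psi_j=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(F_j\mid Y_{\le j})\,\big\|\,\mu\big).$$
Then $\Psi_0=0$ and $\Psi_M\ge0$. By Lemma C.1, step 1 lowers the mean relative entropy by at least $\log(4/3)$ times the probability of an enlargement. Conditioning on $Y_j$ then raises it by exactly $I(F_j;Y_j\mid Y_{<j})$. Summing over $j$,
$$0\le\Psi_M\le12p^{-s}D-\log(4/3)\,\mathbb EA .$$
Hence $\mathbb EA\le42p^{-s}D$.

Now (C.3) gives $\mathbb E\rho(X,Y)\le pk+66sp^{-s}D$. The choice $p=(D/k)^{1/(s+1)}$ completes the proof. $\blacksquare$

## D Proof of Theorem 3.6

Write $\kappa=\chi^2(P_1\|P_0)$ and $\omega(x)=\min\{x^{1/2},x^{1/(s+1)}\}$. The function $\omega$ is increasing and concave, with $\omega(0)=0$.

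**Lemma D.1.** For every set $R$ of records, there is a coupling of $P_0^{\otimes R}$ and $P_1^{\otimes R}$ with
$$\mathbb E\rho\le\min\big\{200s\,k^{s/(s+1)}\omega(\kappa|R|),\ \ s|R|\sqrt\kappa\big\}.$$

*Proof.* It is enough to give one coupling for each bound. Coordinatewise maximal coupling gives the second, because $\mathrm{TV}(P_0,P_1)\le\sqrt\kappa$.

For the first, put $\mathsf P=P_0^{\otimes R}$, $\mathsf Q=P_1^{\otimes R}$ and $x=\kappa|R|$. Since $\mathrm{KL}(\mathsf Q\|\mathsf P)\le x$, Theorem 3.7 settles the case $x\ge1$. The case $x=0$ is trivial.

Suppose $0<x<1$. Let $u=d\mathsf Q/d\mathsf P-1$, $\tau=\mathrm{TV}(\mathsf P,\mathsf Q)$ and $\chi^2=\int u^2d\mathsf P$. Then
$$\chi^2=(1+\kappa)^{|R|}-1\le2x,\qquad\tau\le\chi/2 .$$
Let $\mathsf Q_+$ and $\mathsf Q_-$ have densities $u_+/\tau$ and $u_-/\tau$ relative to $\mathsf P$, where $u_\pm$ are the positive and negative parts of $u$. Jensen's inequality gives
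$$\mathrm{KL}(\mathsf Q_\pm\|\mathsf P)\le\log(\chi^2/\tau^2)\le\chi/\tau .$$

Couple each of $\mathsf Q_\pm$ to $\mathsf P$ by Theorem 3.7, and join the two couplings along their common marginal. Since $\rho$ is a metric and $\chi/\tau\ge1$, this couples $\mathsf Q_-$ to $\mathsf Q_+$ at expected cost at most $134s\,k^{s/(s+1)}\chi/\tau$.

Use this coupling with probability $\tau$. Otherwise draw $X=Y$ from the normalized common part of $\mathsf P$ and $\mathsf Q$. The marginals are $\mathsf P$ and $\mathsf Q$, and the expected cost is at most $134s\,k^{s/(s+1)}\sqrt{2x}$. $\blacksquare$

*Proof of Theorem 3.6.* Let $\bar r=r/(600s)$. By hypothesis, $\sqrt\kappa$ is at most one third of the largest of
$$\frac1{\sqrt N},\qquad\frac{\bar rk^{1/(s+1)}}{\sqrt{NT}},\qquad\frac{\bar r^{(s+1)/2}}{\sqrt{nT^s}},\qquad\frac{\bar r}n .\tag{D.1}$$

We will couple an execution under $P_0$ with an execution under $P_1$ so that their outputs agree with probability at least $2/3$. When they agree, at least one has error at least $\frac12\|\theta(P_1)-\theta(P_0)\|$. The theorem then follows.

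If the first term of (D.1) is the largest, no failures are needed. Indeed, $\mathrm{TV}(P_0^{\otimes N},P_1^{\otimes N})\le\frac12\sqrt{2N\kappa}<1/3$.

*The coupled executions.* In the other cases, give both executions the same seed and placement. We maintain two properties at the start of each round.

- The executions have had the same broadcasts, selections, delivered messages and failures.
- Every opened record that still has a live holder has the same value in both.

These properties imply that the broadcast and the selections of round $t$ are the same in both executions. Let $R_t$ be the set of records now opened for the first time. Draw their two vectors of values from the coupling of Lemma D.1, using fresh randomness. Let $E_t$ be the set of all holders of the records in $R_t$ whose two values differ.

If the failure of $E_t$ keeps the total number of failed machines at most $rk$, all live machines in $E_t$ fail in both executions. Each survivor then has identical inputs in the two executions, so the two properties persist.

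Otherwise we declare an *overflow*. No machine fails then or later, and the executions continue separately with fresh draws from $P_0$ and $P_1$.

*Admissibility.* Viewed alone, execution $i$ draws each record from $P_i$, independently of the past, when that record is first opened. It is therefore an execution on i.i.d. data. Its mechanism generates the companion values from their conditional law given the opened values, using its own randomness. It never consults an unopened record and never exceeds $rk$ failures. Both mechanisms are thus admissible.

*Probability of overflow.* Without an overflow the outputs agree. In the sums below, $t$ runs up to and including the overflow round, if there is one.

The sets $R_t$ are disjoint, and at most $T$ of them are nonempty. By concavity, $\sum_t\omega(\kappa|R_t|)\le T\omega(\kappa N/T)$ on every path. Lemma D.1 therefore gives
$$\mathbb E\sum_t|E_t|\le\min\Big\{200s\,k^{\frac s{s+1}}\sqrt{TN\kappa},\ \ 200s\,k^{\frac s{s+1}}(T^sN\kappa)^{\frac1{s+1}},\ \ sN\sqrt\kappa\Big\}.$$
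If the second, third or fourth term of (D.1) is the largest, then the first, second or third entry of this minimum, respectively, is at most $200s\bar rk=rk/3$. An overflow requires $\sum_t|E_t|>rk$. By Markov's inequality, it has probability at most $1/3$. $\blacksquare$

*Remark.* For $s=1$, the failures need no coordination apart from the cap $rk$. One may use a separate maximal coupling for the newly opened records of each machine. By the Pinsker and Cauchy–Schwarz inequalities, the expected number of failures in round $t$ is at most $\sqrt{k\kappa|R_t|}$. Each failure is then decided by that machine's newly opened records and its own coin.

## E Proof of Corollary 3.8

For fixed $r$ and $s$, both $\Delta(r,T)$ and $\Delta(r/(600s),T)$ are of order $(nK)^{-1/2}$. Their four terms correspond to the four entries of (1.1).

For the lower bound, apply Theorem 3.6 to $P_0$ and $P_h$ with $h=c'(nK)^{-1/2}$. For a small enough constant $c'$, we have $h\le h_0$ and the hypothesis of that theorem holds. This gives $R^*\ge h/2$.

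For the upper bound, take $r_0=r$ and first suppose $T\ge T_0$. Apply Theorem 3.4 with
$$T'=\max\{T_0,\min(T,k)\}\le T$$
rounds. Replacing $T$ by $T'$ leaves $K$ unchanged. Since $K\ge\min(k,n,T)$, the logarithm in that theorem is $O(\log(eK))$. Also $1/n\le(nK)^{-1/2}$. This proves the upper bound for $T\ge T_0$.

If $T<T_0$, then $K\le T_0^s$. The one-round estimator $\theta^{(0)}$ with $n_0=\lfloor n/2\rfloor$ suffices, by Lemma A.2.

Finally, $R^*=O(N^{-1/2})$ forces $K=\Omega(k)$. By (1.1), this gives $k=O(n)$, which is the same as $k=O(\sqrt N)$, and $T=\Omega(k^{2/(s+1)})$. $\blacksquare$
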